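# Savitzky–Golay Filters in Gaussian Noise: Admissibility Within the Window and a Single-Channel Stein Effect

Claude

*Autonomous unpublished manuscript*

**Abstract**—Local least-squares polynomial fitting is a standard way to clean noisy samples. We determine exactly when such a filter can be uniformly improved without enlarging its window. The fit is unweighted, the noise is white and Gaussian with known variance, and the competitors are all time-invariant nonlinear filters on the same window. Performance is measured by the time-averaged mean-squared error (MSE) on periodic signals of all periods. No linear competitor dominates the least-squares filter. Nevertheless, every centered Savitzky–Golay smoother of order at least two, and every causal one of order at least one, is strictly dominated *already for a scalar signal*, provided it is not the identity. For the remaining filters we find the critical number of channels: five for the centered moving average, three for an off-center moving average, two for a family of linear fits indexed by a Pell equation, and one in all other cases. The dominating filters are built from Kolmogorov's kernel for integrated Brownian motion. In a single channel they necessarily exchange error between different time instants.

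**Index Terms**—Admissibility, FIR reconstruction, Kolmogorov diffusion, Savitzky–Golay filter, Stein effect.

## I. INTRODUCTION

Reconstruction from noisy samples often begins with a short sliding-window filter. A common choice is to fit a polynomial to the samples in the window and read off its value at the current instant. This produces the moving average, the Savitzky–Golay smoothers [1], and their causal versions. Since the MSE of such a filter depends on the unknown signal, the basic question is whether it is *admissible*, or whether another filter is never worse and sometimes better.

Eldar [2] brought this question into sampling theory, building on the linear theory of [3]. She derived the condition $0\le G(\omega)\le1$ on the frequency response of a finite-impulse-response (FIR) filter, and constructed a linear reconstruction dominating the moving average. That reconstruction is no longer a filter, and her paper closes by asking for a dominating method that is one.

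We study this problem in its shift-invariant form, without the boundary truncation used in [2]. If the window may grow, then an approximation argument settles it (Section V). However, the window fixes the memory and delay of the system, so a fair comparison should keep it unchanged. Under this constraint no linear filter dominates a least-squares filter, and we must consider nonlinear ones.

Nonlinear improvements go back to Stein [4], [5], who showed that the usual estimate of a normal mean is inadmissible exactly in dimension three or more. Cohen [6] characterized the linear estimators that are admissible when competitors may use all of the data, and Brown [7] related admissibility to recurrence of a diffusion. In smoothing and filtering, Li and Hwang [8] dominate the raw data by shrinking toward a linear smoother. Manton, Krishnamurthy, and Poor [9] apply James–Stein shrinkage to vector regression and state estimation. Greenshtein, Mansura, and Ritov [10] improve Kalman-type estimators by learning a correction from a long record. Unbiased risk estimates have also been used to select among least-squares filters [11], [12]. On the negative side, Gutmann [13] showed that the usual Stein effect across independent problems disappears when future observations cannot be used. To our knowledge, this literature does not decide whether a Savitzky–Golay filter is admissible within its own window.

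We answer this question for white Gaussian noise and time-averaged MSE. The answer covers every order, window length, window position and number of channels, excluding only the identity filter. Outside three explicit families, one channel suffices for inadmissibility. For example, the filters

$$\tfrac1{35}(-3,\,12,\,17,\,12,\,-3)\qquad\text{and}\qquad \hat x_t=\tfrac16(-y_{t-2}+2y_{t-1}+5y_t)$$

are strictly dominated on scalar signals by functions of the same five and three samples. The second improvement is causal.

The dimension needed for this effect is supplied by the dynamics of the fitted polynomial. A change in its slope later becomes a larger change in its level. The relevant operator is therefore of Kolmogorov type [14], and its scaling dimension grows quadratically with the degree of the filter.

Section II sets up the problem and states the classification. Dominating filters are constructed in Section III, and the matching admissibility results are proved in Section IV. Section V treats longer windows. The longer proofs are in the appendices.

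## II. FILTERING FRAMEWORK

The *window* $W$ is a set of $N\ge2$ consecutive integers containing $0$, with midpoint $\mu$. It is *centered* if $\mu=0$ and *causal* if $\max W=0$. We write $|\cdot|$ for Euclidean norms, $\langle\cdot,\cdot\rangle$ for the inner product on $\mathbb R^W$, and $e_0$ for the unit impulse. Polynomials in $k$ are identified with their restrictions to $W$. A vector $\ell\in\mathbb R^W$ acts as a linear filter by

$$\ell[x]_t=\sum_{k\in W}\ell_kx_{t+k}.$$

### A. Noisy Samples

A signal with $n$ channels is a deterministic sequence $x_t\in\mathbb R^n$, $t\in\mathbb Z$. We observe

$$y_t=x_t+\xi_t,$$

where the $\xi_t$ are independent $\mathcal N(0,I_n)$ vectors. Any other known variance is handled by scaling.

A *$W$-filter* is a Borel map $F:(\mathbb R^n)^W\to\mathbb R^n$, applied at each instant to $y_{t+W}=(y_{t+k})_{k\in W}$. Its MSE at time $t$ is

$$\epsilon_t(F,x)=E|F(y_{t+W})-x_t|^2 .$$

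For periodic $x$, let $\epsilon(F,x)$ be the average of $\epsilon_t(F,x)$ over a period. This is the per-sample counterpart of the criterion in [2, Sec. VI] for an orthonormal reconstruction basis.

We say that $F$ *dominates* $F'$ if $\epsilon(F,x)\le\epsilon(F',x)$ for all periodic $x$, of all periods, with strict inequality for some $x$. It *strictly dominates* $F'$ if the inequality is always strict. A filter is *admissible in $W$* if no $W$-filter dominates it.

### B. Least-Squares Filters

Fix an order $0\le p\le N-2$. (The order $N-1$ gives the identity.) Let $\pi_0,\dots,\pi_{N-1}$ be the monic orthogonal polynomials on $W$, so that

$$\pi_1=k-\mu,\qquad \pi_2=(k-\mu)^2-(N^2-1)/12 .$$

The least-squares filter $g$ and its residual filter $h$ are

$$g=\sum_{j\le p}\frac{\pi_j(0)}{|\pi_j|^2}\,\pi_j,\qquad h=e_0-g=\sum_{j>p}\frac{\pi_j(0)}{|\pi_j|^2}\,\pi_j. \tag{1}$$

Since $e_0$ has $N-1$ zeros, $h\neq0$. Let $d\le p$ be the degree of $g$, and let $r$ be the least $j>d$ with $\pi_j(0)\ne0$. Then

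$$\langle g,h\rangle=0,\qquad \langle h,k^j\rangle=0\ \ (j<r),\qquad \langle h,k^r\rangle=\pi_r(0)\neq0. \tag{2}$$

The recurrence $\pi_{j+1}=(k-\mu)\pi_j-\nu_j\pi_{j-1}$, in which $\nu_j>0$, leaves two possibilities. Either $r=d+1$, and we call $g$ *regular*, or

$$r=d+2,\qquad \pi_d(0)\,\pi_{d+2}(0)<0, \tag{3}$$

and we call $g$ *superconvergent*. Centered filters are superconvergent by parity. Causal filters are regular, because the zeros of each $\pi_j$ lie strictly between the endpoints of $W$.

*Proposition 1:* No linear $W$-filter dominates $g$, even if it mixes the channels.

*Proof:* Suppose that a filter with matrix taps $K_k$ is never worse than $g$. Sinusoids of large amplitude, at frequencies $\omega\in(0,\pi)$ that are rational multiples of $\pi$, show that in operator norm

$$\Big\|I-\sum_kK_ke^{i\omega k}\Big\|\le\Big|\sum_kh_ke^{i\omega k}\Big|=O(\omega^r).$$

Hence each entry of $K_k-g_kI$ is orthogonal, as a function of $k$, to all polynomials of degree less than $r$, and in particular to $g$. The excess MSE at $x=0$ is then $\sum_k|K_k-g_kI|^2$, which must vanish. ∎

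Our main result is the following classification.

***Theorem 1:*** Let $g$ be the least-squares filter of order $p\le N-2$ on $W$, applied to each of $n$ channels in the model of Section II-A. Then $g$ is admissible in $W$ if and only if $n<n_*$, where $n_*$ is given below. If $n\ge n_*$, then $g$ is strictly dominated by a $W$-filter.

| Filter | Condition | $(d,r)$ | $n_*$ |
|---|---|---|---|
| Centered moving average | $\mu=0$, $p\le1$ | $(0,2)$ | 5 |
| Off-center moving average | $\mu\ne0$, $p=0$ | $(0,1)$ | 3 |
| Superconvergent linear fit | $N^2-12\mu^2=1$, $p\in\{1,2\}$ | $(1,3)$ | 2 |
| All others | | | 1 |

*Proof:* Combine Theorems 2 and 3 below. ∎

The third row occurs for $(N,|\mu|)=(7,2),\ (26,15/2),\ (97,28),\dots$. Its first member is $\frac1{14}(-1,0,1,2,3,4,5)$ on $W=\{-5,\dots,1\}$.

### C. Relation With the Classical Stein Effect

The single-channel part of Theorem 1 cannot be obtained by improving the estimate in each window separately. Let

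$$D_t(F,x)=\epsilon_t(F,x)-\epsilon_t(g,x).$$

*Proposition 2:* If $n\le2$ and $D_0(F,x)\le0$ for all $x$, then $F=g$ almost everywhere.

*Proof:* Take $x_k=g_k\theta$ for $k\in W$, with $\theta\in\mathbb R^n$. Since $|g|^2=g_0$, the statistic $g[y]_0\sim\mathcal N(x_0,g_0I_n)$ is sufficient for $\theta$. It is an admissible estimate of $x_0$ for $n\le2$ [4]. The claim follows from the Rao–Blackwell theorem and strict convexity of the loss. ∎

Thus a dominating scalar filter must lose at some instants and recover the loss at others. We keep track of this exchange with a storage function, in the sense of Willems [15].

## III. DOMINATING FILTERS

### A. State Representation

Let $S$ be the forward shift. By (2),

$$\sum_kh_kS^k=(S-1)^rA(S)$$

for a Laurent polynomial $A$ with $A(1)\ne0$. For $0\le j\le r$, let $\ell_j$ be the coefficient vector of $(S-1)^jA(S)$. Each $\ell_j$ is supported in $W$, and $\ell_r=h$. Define the state and the residual of the signal by

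$$z_t=(\ell_0[x]_t,\dots,\ell_{r-1}[x]_t)\in(\mathbb R^n)^r,\qquad b_t=h[x]_t .$$

With $B(q_0,\dots,q_{r-1})=(q_1,\dots,q_{r-1},0)$, *every* signal satisfies

$$z_{t+1}=z_t+Bz_t+(0,\dots,0,b_t). \tag{4}$$

The bias of $g$ is $-b_t$, so the state is a chain of integrators driven by the bias.

To separate the noise in the state from that in the residual, put $c_j=\langle\ell_j,h\rangle/|h|^2$ and

$$\hat q_t=\big((\ell_j-c_jh)[y]_t\big)_{j<r},\qquad \bar q_t=E\hat q_t,\qquad \hat b_t=h[y]_t . \tag{5}$$

Both $\hat q_t$ and $\hat b_t$ are computed from the window. Finally, let

$$w_j=\langle\ell_j-c_jh,g\rangle=\langle\ell_j,g\rangle .$$

The filter $\ell_j$ takes $j$ differences, $A(1)\neq0$, and $g$ has degree $d$. Therefore

$$w_d\ne0,\qquad w_j=0\quad(j>d). \tag{6}$$

For functions on $(\mathbb R^n)^r$, let $\nabla_j$ and $\Delta_j$ be the gradient and Laplacian in the block $q_j$, and set

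$$\nabla_w=\sum_{j\le d}w_j\nabla_j,\qquad X=\sum_{j<r-1}q_{j+1}\cdot\nabla_j .$$

The following first-order calculation motivates the design. Adding a small correction $f(\hat q_t)$ to $g$ changes the MSE by about $2\nabla_w\cdot f-2f\cdot b_t$. The second term has no fixed sign. If $2f=\nabla_{r-1}\Theta$, however, (4) converts it into $X\Theta$ plus the telescoping term $\Theta(z_t)-\Theta(z_{t+1})$. For a regular filter we therefore need a bounded $\Theta$ with $(X+w_d\Delta_d)\Theta<0$. Up to signs, this operator generates $d$-fold integrated Brownian motion [14], [16]. For a superconvergent filter $w_{r-1}=0$, and the second-order term must come instead from a variable gain applied to $\hat b_t$.

### B. Potential Functions

We treat both cases together, using the following parameters.

| | $a$ | $\gamma$ | $\beta$ | $\sigma$ | $\kappa$ |
|---|---|---|---|---|---|
| Regular | $1/2$ | $5/4$ | $1$ | $\operatorname{sgn}w_d$ | $\lvert w_d\rvert$ |
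| Superconvergent | $2$ | $17/2$ | $9/2$ | $1$ | $2w_d^2$ |

In both rows $\beta<\gamma<2\beta$. Give the block $q_j$ the weight $a_j=a+d-j\ge1/2$, define the dilation $\delta_sq=(s^{a_j}q_j)_{j<r}$, and let

$$Q=n\sum_{j=0}^da_j=\begin{cases}n(d+1)^2/2,&\text{regular},\\ n(d+1)(d+4)/2,&\text{superconvergent}.\end{cases}$$

Comparison with Theorem 1 shows that

$$Q>\gamma\iff n\ge n_* . \tag{7}$$

Let $v(s)\in\mathbb R^{d+1}$ have entries $v_j(s)=(\sigma s)^{d-j}/(d-j)!$, and put

$$C_s=2\kappa\int_0^su^{2a-1}v(u)v(u)^T\,du .$$

This matrix is positive definite for $s>0$, since the entries of $v$ are linearly independent functions. Define

$$U(q)=\chi(q)\exp\Big(-\frac12\sum_{i,j\le d}(C_1^{-1})_{ij}\,(e^{\sigma B}q)_i\cdot(e^{\sigma B}q)_j\Big),$$

where $\chi=1$ in the regular case and $\chi=\exp(-|q_{d+1}|^2)$ in the superconvergent case. In both cases $U$ is a nondegenerate Gaussian function on $(\mathbb R^n)^r$. For $R\ge1$ and $m>0$, let

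$$\Psi_m(q)=\int_R^\infty s^{-m-1}U(\delta_s^{-1}q)\,ds,\qquad \rho(q)=\max\big\{R,\ \max_j|q_j|^{1/a_j}\big\}. \tag{8}$$

Throughout, the positive constants $c,C$ and those implied by $O(\cdot)$ are independent of $R$, $q$, the signal and the time. A function $\phi$, which may depend on $R$, has *order* $m$ if

$$|\partial^\alpha\phi|\le C_\alpha\,\rho^{-m-[\alpha]}$$

for every multi-index $\alpha$. Here $[\alpha]$ counts each derivative in $q_j$ with weight $a_j$.

*Lemma 1:* The function $\Psi_m$ has order $m$ and satisfies $\Psi_m\ge c\rho^{-m}$. Furthermore,

$$\sigma X\Psi_{\gamma-1}+\kappa\Delta_d\Psi_{\gamma-2a}\le-(Q-\gamma)\Psi_\gamma . \tag{9}$$

*Proof:* See Appendix A. ∎

### C. The Filter

Set

$$\Theta=\sigma\Psi_{\gamma-1},\qquad \lambda=\Psi_\beta,\qquad f=\begin{cases}\frac12\nabla_d\Theta,&\text{regular},\\0,&\text{superconvergent}.\end{cases}$$

Our filter is $F=(F_1+F_2)/2$, where

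$$F_1=g[y]_t+f(\hat q_t)+\nabla_w\lambda(\hat q_t)+\lambda(\hat q_t)\,\hat b_t, \tag{10}$$

$$F_2=\begin{cases}y_t,&|\hat b_t|>\rho(\hat q_t)^{1/4},\\ g[y]_t,&\text{otherwise}.\end{cases} \tag{11}$$

The first part produces the gain when the state moves slowly. The second pays for abrupt changes of the state, during which $g$ has a large bias.

***Theorem 2:*** Consider the problem of Theorem 1 with $n\ge n_*$. For all sufficiently large $R$, every signal $x$, periodic or not, and every $t$,

$$2D_t(F,x)\le\Theta(z_t)-\Theta(z_{t+1})-c\,\rho(\bar q_t)^{-\gamma}. \tag{12}$$

Consequently:

1. $F$ strictly dominates $g$;
2. for every bounded signal, $\limsup_{T\to\infty}T^{-1}\sum_{t=1}^TD_t(F,x)<0$;
3. for every signal and every finite interval $\mathcal I$, $\sum_{t\in\mathcal I}D_t(F,x)\le CR^{1-\gamma}$.

*Proof:* See Appendix B for (12). The three consequences follow by summing over $t$, since $|\Theta|\le CR^{1-\gamma}$. ∎

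In the superconvergent case, the proof balances a gain $\Delta_d\lambda$ against a cost $\lambda^2$. The same balance underlies the critical dimension five in Johnstone's work on loss estimation [17]. Here the transport term $X\Theta$ raises the effective dimension enough for the balance to succeed in one channel when $d\ge2$.

### D. Example

Let $W=\{-2,-1,0\}$ and $p=n=1$. Then $g=\frac16(-1,2,5)$, $h=\frac16(1,-2,1)$, $(d,r)=(1,2)$ and $w_1=1/12$. The observed state is

$$\hat q_t=\Big(\frac{5y_{t-2}+2y_{t-1}-y_t}{36},\ \frac{y_t-y_{t-2}}{12}\Big),$$

and

$$\Psi_m(q)=\int_R^\infty s^{-m-1}\exp\Big(-\frac{36(q_0+sq_1/2)^2}{s^3}-\frac{3q_1^2}{s}\Big)ds .$$

Since $Q=2>5/4$, the choices $\Theta=\Psi_{1/4}$ and $\lambda=\Psi_1$ with $R$ large give a causal three-sample filter that strictly dominates $g$. For the five-point smoother of Section I, $(d,r)=(2,4)$ and $Q=9>17/2$.

## IV. ADMISSIBLE FILTERS

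To prove admissibility we must rule out every possible exchange of error across time. We use Blyth's method [18] with stationary priors, under which telescoping terms have mean zero.

*Lemma 2:* Let $g\in\mathbb R^W$ be any linear filter, and let $h=e_0-g$. Consider a sequence of zero-mean stationary Gaussian signals, each with a fixed period and with independent, identically distributed channels. Let $\Pi_m$ be the covariance on $W$ of one channel of the $m$th signal, and put

$$\Sigma_m=I+\Pi_m,\qquad \mathbf v_m=\Pi_mh-g,\qquad \varrho_m=\mathbf v_m^T\Sigma_m^{-1}\mathbf v_m .$$

Suppose that one of the following holds:

1. $\varrho_m(\det\Sigma_m)^{n/2}\to0$;
2. $\varrho_m(\det\Sigma_m)^{n/2}$ is bounded, $\varrho_m\to0$, and $\Sigma_m^{-1}\to J$ with $J\preceq\frac32\Sigma_m^{-1}$ for large $m$.

Then any $W$-filter that is never worse than $g$ on periodic signals equals $g$ almost everywhere.

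*Proof:* See Appendix C. ∎

***Theorem 3:*** Consider the problem of Theorem 1 with $n<n_*$. Then $g$ is admissible in $W$.

*Proof:* Let $\mathbf 1,\mathbf k,\mathbf c,\mathbf s\in\mathbb R^W$ have entries $1,\ k,\ \cos\omega k,\ \sin\omega k$. In each channel we use the signal

$$\sqrt\tau\,(Z\cos\omega t+Z'\sin\omega t),$$

with $Z,Z'$ independent standard normal variables. Dropping the index $m$, we have $\Pi=\tau(\mathbf c\mathbf c^T+\mathbf s\mathbf s^T)$ and

$$\mathbf v=\tau\langle h,\mathbf c\rangle\mathbf c+\tau\langle h,\mathbf s\rangle\mathbf s-g .$$

We will use the bounds

$$\Sigma^{-1}\preceq I,\qquad \mathbf c^T\Sigma^{-1}\mathbf c\le1/\tau,\qquad \det\Sigma\le(1+\tau|\mathbf c|^2)(1+\tau|\mathbf s|^2). \tag{13}$$

*Off-center moving average, $n\le2$.* Take $\omega=0$ and $\tau=m$. Then $\mathbf v=-\mathbf 1/N$, so $\varrho=O(1/m)$ and $\det\Sigma=O(m)$. Also $\Sigma^{-1}$ decreases to $I-\mathbf 1\mathbf 1^T/N$. Condition 2 holds.

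*Centered moving average, $n\le4$.* Take $\omega=2\pi/m$. By symmetry $\langle h,\mathbf s\rangle=0$, while

$$\langle h,\mathbf c\rangle=(N^2-1)\omega^2/24+O(\omega^4).$$

Choose $\tau=1/(N\langle h,\mathbf c\rangle)$, so that $\tau=\tau_0\omega^{-2}(1+O(\omega^2))$ with $\tau_0>0$. Then $\mathbf v=(\mathbf c-\mathbf 1)/N=O(\omega^2)$. By (13), $\varrho=O(\omega^4)$ and $\det\Sigma=O(\omega^{-2})$. Hence $\varrho(\det\Sigma)^{n/2}$ is bounded.

Since $\mathbf c\perp\mathbf s$,

$$\Sigma^{-1}\to J=I-\frac{\mathbf 1\mathbf 1^T}{N}-\frac{\tau_0\,\mathbf k\mathbf k^T}{1+\tau_0|\mathbf k|^2}.$$

For $\mathbf y\in\mathbb R^W$,

$$\mathbf y^T\Sigma^{-1}\mathbf y=\min_{\theta_1,\theta_2}\big\{\theta_1^2+\theta_2^2+|\mathbf y-\theta_1\sqrt\tau\,\mathbf c-\theta_2\sqrt\tau\,\mathbf s|^2\big\},$$

$$\mathbf y^TJ\mathbf y=\min_{\theta_1,\theta_2}\big\{\theta_2^2+|\mathbf y-\theta_1\sqrt\tau\,\mathbf 1-\theta_2\sqrt{\tau_0}\,\mathbf k|^2\big\}.$$

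Now $\sqrt\tau(\mathbf c-\mathbf 1)=O(\omega)$ and $\sqrt\tau\,\mathbf s-\sqrt{\tau_0}\,\mathbf k=O(\omega^2)$. Inserting the minimizer of the first problem into the second gives $J\preceq(1+O(\omega))\Sigma^{-1}$. Condition 2 holds.

*Superconvergent linear fit, $n=1$.* Write $g=g_0\mathbf 1+g'\mathbf k$ and $M=\langle h,k^3\rangle$. By (1)–(3), $g'M<0$. Take $\omega=2\pi/m$ and

$$\tau=-\frac{6g'}{M\omega^4}>0 .$$

By (2), $\langle h,\mathbf c\rangle=O(\omega^4)$ and $\langle h,\mathbf s\rangle=-M\omega^3/6+O(\omega^5)$. Therefore $\tau\langle h,\mathbf s\rangle\mathbf s=g'\mathbf k+O(\omega^2)$, and

$$\mathbf v=(\tau\langle h,\mathbf c\rangle-g_0)\,\mathbf c+O(\omega^2),$$

where the coefficient of $\mathbf c$ is bounded. By (13), $\varrho=O(\omega^4)$ and $\det\Sigma=O(\omega^{-6})$. Thus $\varrho(\det\Sigma)^{1/2}=O(\omega)$, and condition 1 holds. ∎

## V. FILTERS WITH LONGER WINDOWS

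For comparison, we record what happens when the window may grow. The first part below is an FIR approximation of a spectral correction like that of [2]. The second shows that the frequency condition of [2] protects a nonidentity filter against all nonlinear competitors with finite windows.

*Proposition 3:* Let $g$ be any real FIR filter with response $G(\omega)=\sum_kg_ke^{i\omega k}$, and let $n\ge1$.

1. If $G(\omega)\notin[0,1]$ for some $\omega$, then a linear FIR filter, possibly longer and noncausal, strictly dominates $g$.
2. If $0\le G\le1$ and $G\not\equiv1$, then $g$ is admissible in every window containing its support.

*Proof:* 1) Let $H=1-G$ and $\phi=\min\{|H|,1\}/H$, with $\phi=0$ where $H=0$. The Fejér means $\phi_m$ of $\phi$ have real coefficients, satisfy $|\phi_m|\le1$, and converge to $\phi$ in $L^2$. The FIR filter with response $1-H\phi_m$ therefore has no larger average squared bias than $g$ on any periodic signal. Its variance is strictly smaller for large $m$, because

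$$\int|1-H\phi_m|^2\to\int(1-|H|)_+^2<\int|1-H|^2 .$$

2) Choose $2N$ equally spaced frequencies $\omega_l$ on the circle that are rational multiples of $\pi$ and avoid the finitely many zeros of $1-G$. A sum of independent Gaussian sinusoids at these frequencies is periodic and can be given the covariance

$$\Pi_{jk}=\frac1{2N}\sum_l\frac{G(\omega_l)}{1-G(\omega_l)}\cos\big(\omega_l(j-k)\big).$$

Since $g$ is symmetric, $(\Pi h)_j=\frac1{2N}\sum_lG(\omega_l)\cos(\omega_lj)=g_j$ for $j\in W$. Lemma 2 applies with $\varrho_m=0$. ∎

Every filter in Theorem 1 falls under the first part. Indeed, if $0\le G\le1$, then $\langle g,h\rangle=0$ would force $G(1-G)\equiv0$. The second part includes the responses $1-\sin^{2j}(\omega/2)$, $j\ge1$, which reproduce polynomials of arbitrarily high degree. Polynomial reproduction alone therefore does not cause inadmissibility.

## VI. CONCLUSION

We determined which unweighted least-squares polynomial filters, other than the identity, are admissible within their own windows under white Gaussian noise and time-averaged MSE. None is dominated by a linear filter on the same window. Yet, apart from the moving averages and one arithmetic family of linear fits, all are strictly dominated in a single channel.

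We have not optimized the gain. Our proof takes $R$ large, so the improvement it guarantees is small, and we do not claim that the dominating filters are themselves admissible. The largest attainable gain, weighted fits, and multidimensional windows remain to be studied.

## APPENDIX A
## PROOF OF LEMMA 1

Differentiating (8),

$$\partial^\alpha\Psi_m(q)=\int_R^\infty s^{-m-1-[\alpha]}(\partial^\alpha U)(\delta_s^{-1}q)\,ds .$$

Write $\rho=\rho(q)$. The range $s\ge\rho$ contributes $O(\rho^{-m-[\alpha]})$. If $R\le s<\rho$, then $\rho=|q_j|^{1/a_j}$ for some $j$, and so $|\delta_s^{-1}q|\ge(\rho/s)^{1/2}$. Gaussian decay gives $|(\partial^\alpha U)(\delta_s^{-1}q)|\le C_K(s/\rho)^K$ for every $K$, so this range also contributes $O(\rho^{-m-[\alpha]})$. For $s\ge\rho$, every block of $\delta_s^{-1}q$ has norm at most one. Hence $U(\delta_s^{-1}q)\ge c$ there, which proves the lower bound.

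To prove (9), let $p_s$ be the density of $\mathcal N(0,C_s\otimes I_n)$ in the variables $q_0,\dots,q_d$, regarded as a function on $(\mathbb R^n)^r$. Since $dC_s/ds=2\kappa s^{2a-1}v(s)v(s)^T$,

$$\partial_sp_s=\kappa s^{2a-1}\sum_{i,j\le d}v_i(s)v_j(s)\,\nabla_i\cdot\nabla_j\,p_s .$$

Let $P_s(q)=p_s(e^{\sigma sB}q)$. Block column $d$ of $e^{\sigma sB}$ has entries $v_j(s)I_n$ for $j\le d$ and zero otherwise, and $B$ commutes with $e^{\sigma sB}$. The chain rule therefore gives

$$\partial_sP_s=\sigma XP_s+\kappa s^{2a-1}\Delta_dP_s .$$

Next, $(C_s)_{ij}=s^{a_i+a_j}(C_1)_{ij}$ and $\delta_s^{-1}e^{\sigma sB}=e^{\sigma B}\delta_s^{-1}$. It follows that

$$U_s(q):=s^{-Q}U(\delta_s^{-1}q)$$

equals $P_s(q)\chi(\delta_s^{-1}q)$ times a positive constant independent of $s$. The factor $\chi(\delta_s^{-1}q)$ is nondecreasing in $s$ and is annihilated by $X$ and $\nabla_d$. Thus

$$\sigma XU_s+\kappa s^{2a-1}\Delta_dU_s\le\partial_sU_s .$$

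Multiply by $s^{Q-\gamma}$ and integrate over $s\ge R$. The left side becomes the left side of (9). After integration by parts, the right side is

$$-R^{-\gamma}U(\delta_R^{-1}q)-(Q-\gamma)\Psi_\gamma(q).$$

Dropping the first term proves (9). ∎

## APPENDIX B
## PROOF OF THEOREM 2

Fix $x$ and $t$, and write $q=\bar q_t$, $\hat q=\hat q_t$, $b=b_t$, $\rho=\rho(q)$ and $D=D_t$. Let

$$u=g[\xi]_t,\qquad \eta=h[\xi]_t,\qquad \zeta=\hat q-q .$$

The error of $g$ is $u-b$, the error of $y_t$ is $u+\eta$, and $\hat b_t=b+\eta$. By (2) and (5), $\eta$ is independent of $(u,\zeta)$, and $E[u\zeta_j^T]=w_jI_n$.

*1) Preliminary estimates.* Since $\rho\ge1$ and $a_j\ge1/2$, every displacement $v$ satisfies

$$(1+|v|)^{-2}\rho\le\rho(q+v)\le(1+|v|)^2\rho .$$

Together with the mean value theorem, this shows that for $\phi$ of order $m>0$,

$$E|\phi(\hat q)|^2=O(\rho^{-2m}),\qquad E\phi(\hat q)=\phi(q)+O(\rho^{-m-1/2}). \tag{14}$$

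With $\|v\|=\max_j|v_j|\rho^{-a_j}$, we also have

$$\|v\|\le\tfrac12\ \Longrightarrow\ \rho/4\le\rho(q+v)\le4\rho . \tag{15}$$

Put

$$\mathcal E=\rho^{-\gamma}+\rho^{-\beta}|b|^2 .$$

We write $o(\mathcal E)$ for a term whose ratio to $\mathcal E$ tends to zero as $R\to\infty$, uniformly in $q$ and $b$. Since $\rho\ge R$, the following terms are $o(\mathcal E)$:

$$\rho^{-m}\ \ (m>\gamma),\qquad \rho^{-m}|b|^2\ \ (m>\beta),\qquad \rho^{-\gamma}|b| . \tag{16}$$

For the last one, note that $\rho^{-\gamma}|b|\le\rho^{-(\gamma-\beta)/2}\mathcal E$.

*2) The filter $F_1$.* Let $\phi=f+\nabla_w\lambda$. Functions inside expectations are evaluated at $\hat q$. Averaging first over $\eta$,

$$D(F_1,x)=E\big[|\phi+\lambda b|^2+n|h|^2\lambda^2+2(\phi+\lambda b)\cdot(u-b)\big].$$

Gaussian integration by parts [19] and (6) give

$$E[\phi\cdot u]=E[\nabla_w\cdot\phi],\qquad E[\lambda\,b\cdot u]=E[b\cdot\nabla_w\lambda].$$

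The last expression cancels the contribution of $\nabla_w\lambda$ to $-E[\phi\cdot b]$. We obtain the exact identity

$$D(F_1,x)=E\big[|\phi+\lambda b|^2+n|h|^2\lambda^2+2\nabla_w\cdot\phi-2f\cdot b-2\lambda|b|^2\big]. \tag{17}$$

The function $\phi$ has order $3/4$ in the regular case and $13/2$ in the superconvergent case. Both exceed $\gamma/2$, as does $\beta$. By (14) and (16), the first two terms of (17) are $o(\mathcal E)$, and the last is $-2\lambda(q)|b|^2+o(\mathcal E)$.

For the other two terms, observe that replacing $\nabla_d$ by $\nabla_j$ with $j<d$ raises the order by at least one.

- *Regular case.* Here $2\nabla_w\cdot f$ equals $\kappa\Delta_d\Psi_{\gamma-1}$ plus a function of order $\gamma+1$, and $\nabla_w\cdot\nabla_w\lambda$ has order $2>\gamma$. Also $2f=\nabla_{r-1}\Theta$ has order $\gamma-1/2$, so $2Ef=\nabla_{r-1}\Theta(q)+O(\rho^{-\gamma})$.
- *Superconvergent case.* Here $f=0$, and $2\nabla_w\cdot\nabla_w\lambda$ equals $\kappa\Delta_d\Psi_{\gamma-4}$ plus a function of order $\gamma+1$. Since $a_{r-1}=1$, the function $\nabla_{r-1}\Theta$ has order $\gamma$. Hence again $2Ef=\nabla_{r-1}\Theta(q)+O(\rho^{-\gamma})$.

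In both cases $\Delta_d\Psi_{\gamma-2a}$ has order $\gamma$. Using (14) and (16),

$$D(F_1,x)=\kappa\Delta_d\Psi_{\gamma-2a}(q)-\nabla_{r-1}\Theta(q)\cdot b-2\lambda(q)|b|^2+o(\mathcal E). \tag{18}$$

*3) The filter $F_2$.* Let $\mathcal A$ be the event $|b+\eta|>\rho(\hat q)^{1/4}$. Then

$$D(F_2,x)=E\big[1_{\mathcal A}\,(|u+\eta|^2-|u-b|^2)\big].$$

Let $\Omega$ be the event that $|u|$, $|\eta|$ and $|\zeta|$ are all at most $\rho^{1/8}$. For large $R$ we have $P(\Omega)\ge1/2$. The complement of $\Omega$ contributes at most $E[1_{\Omega^c}|u+\eta|^2]$, which is $o(\mathcal E)$ by Gaussian tail bounds.

On $\Omega$, (15) shows that for large $R$

$$\rho^{1/4}/\sqrt2\le\rho(\hat q)^{1/4}\le\sqrt2\,\rho^{1/4}.$$

On $\Omega\cap\mathcal A$ we therefore have $|b|\ge\rho^{1/4}/2$, and

$$|u+\eta|^2-|u-b|^2\le4\rho^{1/4}-(|b|-\rho^{1/8})^2\le-|b|^2/2,$$

again for large $R$. If $|b|>2\rho^{1/4}$, then $\Omega\subset\mathcal A$. It follows that

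$$D(F_2,x)\le-\tfrac14|b|^2\,1_{\{|b|>2\rho^{1/4}\}}+o(\mathcal E). \tag{19}$$

*4) The storage function.* We claim that

$$\Theta(z_{t+1})-\Theta(z_t)\le X\Theta(q)+\nabla_{r-1}\Theta(q)\cdot b+\tfrac14|b|^2\,1_{\{|b|>2\rho^{1/4}\}}+o(\mathcal E). \tag{20}$$

The functions $\Theta$, $X\Theta$ and $\nabla_{r-1}\Theta$ are bounded uniformly in $R$. If $|b|>2\rho^{1/4}$, then (20) holds because $C(1+|b|)\le|b|^2/4$ for large $R$.

Suppose that $|b|\le2\rho^{1/4}$. By (5), $z_t=q+(c_jb)_{j<r}$. Also $\|Bq\|\le\rho^{-1}$, since $a_{j+1}=a_j-1$. From (4),

$$\|z_t-q\|+\|z_{t+1}-q\|\le C(\rho^{-1}+\rho^{-1/2}|b|),$$

which is less than $1/2$ for large $R$. Expand $\Theta(z_t)$ and $\Theta(z_{t+1})$ to first order about $q$. By (15), both remainders are at most

$$C\rho^{1-\gamma}(\rho^{-1}+\rho^{-1/2}|b|)^2=O(\rho^{-\gamma-1}+\rho^{-\gamma}|b|^2)=o(\mathcal E).$$

By (4), the difference of the linear terms is

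$$X\Theta(q)+\nabla_{r-1}\Theta(q)\cdot b+\sum_{j<r-1}c_{j+1}\nabla_j\Theta(q)\cdot b .$$

For $j<r-1$ we have $a_j\ge1$, so the sum is $O(\rho^{-\gamma}|b|)=o(\mathcal E)$. This proves (20).

*5) Combining the estimates.* By convexity, $2D(F,x)\le D(F_1,x)+D(F_2,x)$. Adding (18)–(20) and applying (9),

$$2D(F,x)+\Theta(z_{t+1})-\Theta(z_t)\le-(Q-\gamma)\Psi_\gamma(q)-2\Psi_\beta(q)|b|^2+o(\mathcal E).$$

By (7) and the lower bound in Lemma 1, the right side is at most $-c\,\mathcal E$ for all large $R$. This proves (12). ∎

## APPENDIX C
## PROOF OF LEMMA 2

Write the observations in $W$ as an $N\times n$ matrix $Y$. Suppose that $F(Y)=Y^Tg+\Gamma(Y)$ is never worse than $g$. Averaging over the $m$th prior and using stationarity,

$$E|F(Y)-x_0|^2\le E|Y^Tg-x_0|^2<\infty .$$

In each channel, the covariance between the observations and $x_0-Y^Tg$ is $\Pi_me_0-\Sigma_mg=\mathbf v_m$. Hence

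$$L_m(Y):=E[x_0-Y^Tg\mid Y]=Y^T\Sigma_m^{-1}\mathbf v_m,$$

and expanding the square gives $E|\Gamma|^2\le2E[\Gamma\cdot L_m]$. With $\varphi_m(Y)=\exp(-\frac12\operatorname{Tr}Y^T\Sigma_m^{-1}Y)$, this implies

$$I_m:=\int|\Gamma|^2\varphi_m\,dY\le2\int|\Gamma|\,|L_m|\,\varphi_m\,dY . \tag{21}$$

Since $\varphi_m\ge\exp(-|Y|^2/2)$, it suffices to show that $I_m\to0$.

For each $\theta>0$, a change of variables gives

$$\int|L_m|^2\varphi_m^\theta\,dY=C_\theta\,\varrho_m(\det\Sigma_m)^{n/2}. \tag{22}$$

By (21) and the Cauchy–Schwarz inequality, $I_m\le4C_1\varrho_m(\det\Sigma_m)^{n/2}$. This proves the lemma under condition 1.

Under condition 2, the sequence $I_m$ is bounded. Let $\varphi(Y)=\exp(-\frac12\operatorname{Tr}Y^TJY)$. Fatou's lemma shows that $|\Gamma|\varphi^{1/2}\in L^2(dY)$. Put $\psi_m=|L_m|\varphi_m\varphi^{-1/2}$. For large $m$ we have $\varphi\ge\varphi_m^{3/2}$, and therefore

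$$\psi_m^2\le|L_m|^2\varphi_m^{1/2}\le\varrho_m|Y|^2 .$$

The first inequality and (22) show that $\psi_m$ is bounded in $L^2$. The second shows that $\psi_m\to0$ uniformly on compact sets. Thus $\psi_m\to0$ weakly in $L^2$, and (21) gives

$$I_m\le2\int|\Gamma|\varphi^{1/2}\psi_m\,dY\to0 .$$

This completes the proof. ∎
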